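# No Spurious Spikes After Diagonal Tyler Scaling in Symmetric Noise of Feller Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the diagonal version of Tyler's estimator when impulses hit individual entries of the data rather than whole samples. The estimator standardizes the data and leaves a residual correlation matrix. Suppose that, up to arbitrary scales of the variables and of the samples, the entries are i.i.d., symmetric, nonzero and in Feller's class. This class contains every law with finite variance and every law with a regularly varying tail of positive index, e.g., the Cauchy law. We prove that when the dimension $p$ and the sample size $n$ grow proportionally, the largest residual eigenvalue is $(1+\sqrt{p/n})^2+o(1)$ in probability, exactly as for Gaussian data. For a tail index below two, this holds although the bulk of the spectrum is not Marchenko–Pastur, and although normalizing only the variables or only the samples gives a diverging largest eigenvalue. An example shows that the tail condition cannot simply be dropped.**

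***Index Terms*—Heavy tails, matrix scaling, nonbacktracking walks, random matrices, Tyler's estimator.**

## I. Introduction

Large eigenvalues of an estimated covariance are routinely read as evidence of correlated sources. In impulsive noise this is unsafe, since a few large measurements can create such eigenvalues on their own. Tyler's estimator [1] addresses the case in which an impulse multiplies an entire sample. Wiesel [2] introduced a diagonal version, which fits one scale per variable and one per sample by a convex program. We ask what this estimator does in a situation it was not designed for, where each of the $pn$ entries has its own impulses. Can its $p+n$ scales still prevent spurious eigenvalues?

Known results suggest that they cannot. The largest eigenvalue of the sample covariance of standardized i.i.d. entries converges almost surely to the Marchenko–Pastur (MP) edge if and only if the fourth moment is finite [3], [4]. For the sample correlation matrix of symmetric entries, Heiny and Mikosch [5] weakened this to a condition close to attraction to the normal law. For a tail index below two, the sample correlation matrix has a different limiting spectrum [6], and its largest eigenvalue diverges (see Section V). The analyses of Tyler-type estimators in [7], [8] allow heavy tails through the common scale of a sample.

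Standardizing both rows and columns is an established practice [9], [10]. The closest spectral results are those on biwhitening [11], its blind versions [12], [13], and Sinkhorn-scaled random matrices [14]. There, the scales concentrate around deterministic values defined by a finite variance profile. With infinite variance no such profile exists.

Our main result is that the answer is nevertheless positive. For i.i.d. symmetric nonzero entries in Feller's class, in the proportional regime, the largest eigenvalue after diagonal Tyler scaling converges in probability to the MP edge. Neither a variance nor a mean is required. To our knowledge, no earlier result gives this edge for a rescaled data matrix with tail index below two. The mechanism is not a reduction to the Gaussian case, because entries of order one survive the scaling. We show that the large entries form a locally tree-like graph, on which the estimating equations force the MP bound. Rare trees of high degree then attain the bound.

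The upper bound uses the nonbacktracking trace method, with walk encodings adapted from Bordenave [15] and from Mohanty, O'Donnell and Paredes [16]. It also uses the weighted Ihara–Bass identity [17]. The norm bounds derived from this identity in [18], [19] are sharp when all entries are small. We handle large entries through a nonlinear choice of weights, in the spirit of [20]. The main new ingredients are a tail bound for the scaling factors and the construction that attains the edge.

Section II defines the problem and states the theorem. Section III controls the scaling factors, and Section IV proves the theorem. Section V gives analytic examples, and Section VI lists open questions.

Matrices and vectors are in boldface. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathrm{spr}(\cdot)$ for the spectral radius. Positive constants $c,C$ do not depend on $n$ and may change between lines. Throughout, $n$ is sufficiently large, and "w.h.p." means with probability tending to one. Chernoff's bound refers to the fact that a sum of independent $[0,1]$ variables with mean $m$ falls below $m/2$ with probability at most $e^{-m/8}$.

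## II. Background

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ be a $p\times n$ matrix with nonzero entries, and put $y=p/n$. The diagonal Tyler estimator $\mathbf D=\mathrm{diag}\{\hat\sigma_j\}$ of [2, Sec. III] solves

$$\hat\sigma_j=y\sum_{i=1}^n\frac{X_{ji}^2}{\mathbf x_i^T\mathbf D^{-1}\mathbf x_i},\qquad j=1,\dots,p. \tag{1}$$

Define the standardized data and the residual correlation matrix by

$$Y_{ji}=\frac{\sqrt y\,X_{ji}}{\sqrt{\hat\sigma_j\,\mathbf x_i^T\mathbf D^{-1}\mathbf x_i}},\qquad \mathbf R=\mathbf Y\mathbf Y^T. \tag{2}$$

The matrix $\mathbf R$ measures the evidence against the diagonal model. In whitened coordinates, the gradient of Tyler's objective at $\mathbf D$ is $\mathbf I-\mathbf R$. One Tyler iteration started at $\mathbf D$ returns $\mathbf D^{1/2}\mathbf R\mathbf D^{1/2}$.

By (1) and (2), the matrix $\mathbf P$ with entries $P_{ji}=Y_{ji}^2$ satisfies

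$$\sum_iP_{ji}=1,\qquad \sum_jP_{ji}=y. \tag{3}$$

By Sinkhorn's theorem [21], a positive matrix has exactly one row and column rescaling with these sums. The factors are unique up to a constant moved from the rows to the columns. Hence $\mathbf Y$ exists, is unique, and is unchanged by positive rescalings of the rows and columns of $\mathbf X$.

We consider the model

$$X_{ji}=\sqrt{\sigma_j}\,\nu_i\,\xi_{ji}, \tag{4}$$

where $\sigma_j,\nu_i>0$ are arbitrary and the $\xi_{ji}$ are i.i.d. copies of a fixed variable $\xi$. Gaussian $\xi$ gives the diagonal scaled Gaussian model of [2]. We say that $\xi$ is in *Feller's class* [22] if

$$\limsup_{x\to\infty}\frac{x^2\Pr(|\xi|>x)}{\mathrm E[\xi^2;\,|\xi|\le x]}<\infty. \tag{5}$$

This holds if $\xi$ has finite variance. By Karamata's theorem, it also holds if the tail of $\xi$ is regularly varying with any positive index. All Student laws and all symmetric stable laws are covered.

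*Theorem 1:* In (4), let $\xi$ be symmetric, almost surely nonzero, and in Feller's class. If $n\to\infty$ with $p/n$ bounded away from zero and infinity, then

$$\lambda_{\max}(\mathbf R)-\big(1+\sqrt{p/n}\big)^2\to0\quad\text{in probability.} \tag{6}$$

The proof occupies the next two sections. By invariance, we take $\sigma_j=\nu_i=1$. The standardized version of $\mathbf X^T$ is $\mathbf Y^T/\sqrt y$, so we assume from now on that $y_0\le y\le1$ for a constant $y_0>0$. Since $\mathbf P$ depends only on the magnitudes $|\xi_{ji}|$, the signs of $\mathbf Y$ are independent and uniform given these magnitudes.

## III. The Scaling Factors

We view the rows and columns as the vertices of a complete bipartite graph, and the entries as its edges. The *line* of a vertex is the set of its edges. Edge quantities are written symmetrically, e.g., $P_{kl}=P_{lk}$, and are zero when $k$ and $l$ are on the same side. We call $P_e$ the *mass* of the edge $e$. The mass $\mu_k$ of line $k$ is $1$ for a row and $y$ for a column.

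Let $\phi(x)=\mathrm E\min(\xi^2/x,1)$. Then $x\phi(x)$ is nondecreasing, and $-x\phi'(x)=\mathrm E[\xi^2/x;\,\xi^2\le x]$ almost everywhere. By (5), there is $\beta\in(0,1]$ such that $-x\phi'(x)\ge\beta\phi(x)$ for almost all large $x$. Thus $x^\beta\phi(x)$ is eventually nonincreasing.

Choose $\kappa$ with $n\phi(\kappa)=1$, and note that $\kappa\ge cn$. Put

$$a_{ji}=\xi_{ji}^2/\kappa,\qquad \psi(t)=n\,\mathrm E\min(a_{ji}/t,1)=\phi(t\kappa)/\phi(\kappa).$$

The two monotonicity properties give

$$t^{-\beta}\le\psi(t)\le t^{-1}\quad(n^{-1/2}\le t\le1),\qquad \psi(t)\le t^{-\beta}\quad(t\ge1). \tag{7}$$

By Markov's inequality, $\Pr(a_{ji}\ge t)\le\psi(t)/n$, and the sum of $a$ over a line exceeds $t$ with probability at most $\psi(t)$. Finally, write

$$P_{kl}=\rho_k\,a_{kl}\,\rho_l, \tag{8}$$

where the positive factors $\rho_k$ are normalized so that the median of the row factors is one.

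### A. Most Factors Are of Order One

We will modify a few lines later, so the first result allows them to be arbitrary.

*Proposition 1:* For each $\eta>0$ there are $K,M,c>0$ with the following property. Let $T$ be a set of at most $2\log n$ vertices. There is an event of probability at least $1-e^{-cn}$, determined by the entries off the lines of $T$, on which the following hold for all positive values on those lines:

1. For any sets $J$ of rows and $I$ of columns, each of size at least $\eta n$, the sum of $a$ over $J\times I$ is at least $n/M$.
2. All but $\eta n$ vertices satisfy $1/K\le\rho_k\le K$.

*Proof:* We may assume $\eta<y_0/4$ and prove the second claim with $4\eta$ in place of $\eta$. Let $\delta=y_0\eta/8$.

If $|J|,|I|\ge\delta n$, then by (7) the sum of $\min(Ma_{ji},1)$ over $(J\setminus T)\times(I\setminus T)$ has mean at least $\delta^2M^\beta n/4$. Choose $M$ so that this exceeds $24n$. Chernoff's bound and a union bound over at most $4^n$ pairs prove the first claim, even with $\delta$ in place of $\eta$.

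Let $r^+$ and $c^+$ be the $\lceil\delta n\rceil$th largest row and column factors. The total mass is at most $n$, so

$$r^+c^+\le M. \tag{9}$$

Choose $M'$ so that $\psi(M')\le\eta/8$, and call $k\notin T$ ordinary if $\sum_{l\notin T}a_{kl}\le M'$. By Hoeffding's inequality, except with exponentially small probability, at most $\eta n/4$ vertices outside $T$ on each side fail to be ordinary.

Let $r^-$ and $c^-$ be the $\lceil\eta n\rceil$th smallest row and column factors. There is a set $J$ of at least $\eta n/2$ ordinary rows with factors at most $r^-$. Its mass is at least $y_0|J|$. The columns that lie in $T$ or have a factor above $c^+$ carry mass at most $2\delta n\le y_0|J|/2$. Therefore $y_0|J|/2\le|J|r^-c^+M'$. The same argument applies to columns, and so

$$r^-c^+\ge\frac{y_0}{2M'},\qquad c^-r^+\ge\frac{y_0}{2M'}. \tag{10}$$

Since $r^-\le1\le r^+$, inequalities (9) and (10) bound $r^+,c^+$ from above and $r^-,c^-$ from below by positive constants. ■

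### B. No Factor Is Large

A single bad line could create an outlier, so we need to control every factor. A factor is small if its line has enough weight on vertices whose own factors are not small. The difficulty is that those factors depend on the line in question. The next result shows that only a bounded number of them can be spoiled. It combines a standard extraction of an expander [23] with Cheeger's argument.

*Proposition 2:* There are constants $C_0\ge1$ and $c>0$ with the following property. Let $|T|\le\log n$, and let $k$ be any vertex. There are a vertex set $\mathcal C$, disjoint from $T\cup\{k\}$ and determined by the entries off line $k$, and an event of probability at least $1-e^{-cn}$, determined by the entries off the lines of $T\cup\{k\}$. On this event, $\mathcal C$ contains at least half of each side, and all but $C_0$ of its vertices satisfy $\rho_l\ge1/C_0$.

*Proof:* Use the event of Proposition 1 for $T\cup\{k\}$ and $\eta=y_0/100$. Replace the values of $a$ on line $k$ by ones, and let $\rho'$ and $\mathbf P'$ be the resulting factors and masses. Let $V$ be the set of vertices outside $T\cup\{k\}$ with $\rho'_l\in[1/K,K]$. It omits at most $2\eta n$ vertices. Write $P'(S,S')$ for the mass between two vertex sets.

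Split $V$ into two parts, each of size at least $2\eta n$. Each part has at least $\eta n$ vertices on some side, and each side has at least $\eta n$ vertices in some part. Hence one part contains $\eta n$ rows while the other contains $\eta n$ columns. The mass between the parts is then at least $n/(MK^2)$.

Put $\theta=1/(4MK^2)$, and call $S\subset V$ weak if $P'(S,V\setminus S)\le\theta|S|$. We have shown that a weak set, or its complement in $V$, has fewer than $2\eta n$ elements. Let $S_0$ be a largest weak set of size below $2\eta n$, and put $\mathcal C=V\setminus S_0$. Then $\mathcal C$ contains at least half of each side, and

$$P'(S,\mathcal C\setminus S)\ge\theta|S|\qquad\text{for all }S\subset\mathcal C\text{ with }|S|\le\eta n. \tag{11}$$

Indeed, if (11) failed, $S_0\cup S$ would be a larger weak set with a large complement, contradicting the choice of $S_0$.

Now define $w_j=\log(\rho_j/\rho_j')$ for rows and $w_i=-\log(\rho_i/\rho_i')$ for columns. Off line $k$ we have $P_{ji}=P'_{ji}e^{w_j-w_i}$. Let $f_l=\min\{1,(w_l-2\log K)_+\}$. Since $\mathbf P$ and $\mathbf P'$ have the same line sums,

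$$\sum_{j,i}(P_{ji}-P'_{ji})(f_j-f_i)=0.$$

Line $k$ contributes at most $2$ in absolute value. Every other term is at least $\frac12P'_{ji}(f_j-f_i)^2$, because $f$ is a nondecreasing 1-Lipschitz function of $w$ with values in $[0,1]$, and $|e^x-1|\ge\frac12\min(|x|,1)$. Thus $\sum_{j,i\in\mathcal C}P'_{ji}(f_j-f_i)^2\le4$.

Within $\mathcal C$, $f_l>0$ requires $\rho_l\notin[1/K,K]$, which happens for at most $\eta n$ vertices. Integrating (11) over the level sets of $f^2$ and applying the Cauchy–Schwarz inequality gives

$$\theta\sum_{l\in\mathcal C}f_l^2\le\sum_{j,i\in\mathcal C}P'_{ji}\,|f_j^2-f_i^2|\le2\Big(2\sum_{l\in\mathcal C}f_l^2\Big)^{1/2}.$$

Hence $\sum_{\mathcal C}f_l^2\le8/\theta^2$. The same argument, with reversed signs, applies to $-w$. Therefore all but $16/\theta^2$ vertices of $\mathcal C$ have $|w_l|\le1+2\log K$, and these satisfy $\rho_l\ge1/(eK^3)$. ■

Define

$$b_k=\sum_{l\notin T}a_{kl}\rho_l,\qquad\text{so that}\qquad\rho_k\le1/b_k. \tag{12}$$

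*Proposition 3:* Uniformly over $|T|\le\log n$, $k\notin T$ and $1\le x\le\sqrt n$,

$$\Pr\big(b_k<1/x\mid\text{the lines of }T\big)\le Ce^{-cx^\beta}. \tag{13}$$

In particular, w.h.p. $\max_k\rho_k\le L:=(\log n)^{2/\beta}$.

*Proof:* By enlarging $C$, we may assume that $x$ exceeds any fixed constant. Put $t=C_0/x$. On the event of Proposition 2,

$$b_k\ge\frac1x\Big(\sum_{l\in\mathcal C}\min(a_{kl}/t,1)-C_0\Big). \tag{14}$$

Condition on all entries except $a_{kl}$, $l\notin T$. This fixes both the event and $\mathcal C$. The sum in (14) then has independent terms and mean at least $y_0t^{-\beta}/2$, so Chernoff's bound gives (13). The last claim follows from (12) and a union bound, with $T$ empty. ■

## IV. The Largest Eigenvalue

### A. Upper Bound

Fix $\gamma>0$. For each edge $e$, define $t_e\in(-1,1)$ by

$$\frac{t_e}{1-t_e^2}=\gamma Y_e. \tag{15}$$

Then $t_e$ has the sign of $Y_e$, its magnitude depends only on $P_e$, and $|t_e|\le\gamma\sqrt{P_e}$. Let $\mathbf B$ be the nonbacktracking operator on functions of directed edges,

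$$(\mathbf Bf)(k,l)=\sum_{l'\ne k}t_{ll'}f(l,l').$$

*Proposition 4:* If $\mathrm{spr}(\mathbf B)<1$, then $\|\mathbf Y\|^2\le1+y+\gamma^{-2}+\gamma^2y$.

*Proof:* Let $\mathbf M(t)$ be the symmetric matrix with entries

$$M_{kk}=1+\sum_l\frac{t_{kl}^2}{1-t_{kl}^2},\qquad M_{kl}=-\frac{t_{kl}}{1-t_{kl}^2}\quad(k\ne l).$$

Suppose $\mathbf M(t)\mathbf v=\mathbf 0$ with $\mathbf v\ne\mathbf 0$, and put $f(k,l)=(v_l-t_{kl}v_k)/(1-t_{kl}^2)$. Then

$$\sum_{l'}t_{ll'}f(l,l')=v_l=f(k,l)+t_{kl}f(l,k).$$

Hence $f\ne0$ and $\mathbf Bf=f$. Applying this to the weights $ut$ shows that $\mathbf M(ut)$ is nonsingular for all $u\in[0,1]$. Since $\mathbf M(0)=\mathbf I$, it follows that $\mathbf M(t)$ is positive definite.

By (15), $t_e^2/(1-t_e^2)\le\gamma^2P_e$. The line sums (3) now give

$$\begin{bmatrix}(1+\gamma^2)\mathbf I&-\gamma\mathbf Y\\-\gamma\mathbf Y^T&(1+\gamma^2y)\mathbf I\end{bmatrix}\succeq\mathbf M(t)\succ\mathbf 0.$$

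Thus $\gamma^2\|\mathbf Y\|^2\le(1+\gamma^2)(1+\gamma^2y)$. ■

At $\gamma^2=1/\sqrt y$ this bound is exactly the MP edge, with no error term for large entries. It remains to show that $\gamma$ can be taken close to this value.

*Proposition 5:* Fix $\varepsilon\in(0,1)$ and let $\gamma^2=(1-\varepsilon)/\sqrt y$. Then $\mathrm{spr}(\mathbf B)<1$ w.h.p.

*Proof:* Put $\ell=\lceil\log^2n\rceil$ and $r=\lceil\sqrt{\log n}\,\rceil$. Call an edge heavy if $P_e>y\ell^{-10}$, and light otherwise. Let $\Omega$ be the event that $\max_k\rho_k\le L$ and that every ball of radius $r$ in the graph of heavy edges contains at most one cycle. This event does not involve the signs.

*Step 1: $\Omega$ holds w.h.p.* If $\max_k\rho_k\le L$, every heavy edge has $a_e>y_0\ell^{-10}L^{-2}$. Edges with the latter property occur independently, with probability at most $q=(\log n)^C/n$. A ball with two cycles contains a connected subgraph with $v\le4r+1$ vertices and $v+1$ edges. The expected number of such subgraphs is at most

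$$\sum_{v\le4r+1}\binom{2n}{v}v^{v+2}q^{v+1}=n^{-1+o(1)}.$$

Together with Proposition 3, this proves the claim.

*Step 2: reduction to walks.* We have $\mathrm{spr}(\mathbf B)^{2\ell}\le\|\mathbf B^\ell\|_F^2$. Expanding the right side and averaging over the signs gives

$$\mathrm E_{\rm signs}\|\mathbf B^\ell\|_F^2\le n\gamma^{2\ell}W,\qquad W=\sum_\omega\prod_eP_e^{m_e/2}. \tag{16}$$

Here $\omega$ ranges over closed walks of length $2\ell$ whose two halves are nonbacktracking, and which traverse each edge $e$ an even number $m_e$ of times.

Let $\Gamma$ be the graph traced by $\omega$, with its starting vertex and its midpoint marked. Let it have $v_{\rm r}$ rows, $v_{\rm c}$ columns and $E\le\ell$ edges, and put $g=E-v_{\rm r}-v_{\rm c}+1$. Every unmarked vertex has degree at least two, and is therefore visited at least twice. There are $\ell$ visits to columns in total, so

$$v_{\rm c}\le\ell/2+1. \tag{17}$$

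Call a vertex of $\Gamma$ a node if it is marked or has degree at least three. Since $\sum(\deg-2)=2g-2$, there are at most $2g+2$ nodes. They cut $\Gamma$ into at most $3g+1$ paths, which we call chains. The walk always traverses a chain in full. Listing the ends and the length of each chain shows that there are at most $\ell^{C(g+1)}$ isomorphism types of marked graphs with a given $g$.

*Step 3: walks on a fixed marked graph.* Work on $\Omega$, and write

$$\prod_eP_e^{m_e/2}=y^{\ell-E}\prod_{e\in\Gamma}P_e\ \prod_{e\in\Gamma}(P_e/y)^{(m_e-2)/2}. \tag{18}$$

Call a chain light if it contains a light edge, and suppose that $\omega$ makes $N$ traversals of light chains. Since all $P_e\le y$, the last product in (18) is at most $\ell^{-5(N-6g-2)_+}$.

Each of these $N$ traversals is specified by its starting time and its first directed edge, with at most $(2\ell)^2$ choices. Cut the rest of the walk at its midpoint, and then into pieces of length at most $r$. This gives at most $N+2+2\ell/r$ pieces, each a nonbacktracking walk inside a ball of the heavy graph.

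In a graph with at most one cycle, a nonbacktracking walk from a given vertex is determined by its endpoint and its signed number of crossings of a fixed edge of the cycle. Each piece thus has at most $(\ell+1)(2r+1)\le(2\ell)^2$ possibilities. There are therefore at most $(2\ell)^{4N+4+4\ell/r}$ walks for each $N$. Summing over $N$, the last product in (18) has total at most $\ell^{C(g+1+\ell/r)}$ over all walks that trace $\Gamma$.

*Step 4: summing over graphs.* For a given type, let $Z$ be the sum of $\prod_{e\in\Gamma}P_e$ over its copies. We bound $Z$ in two ways.

First, choose a spanning tree rooted at a row. Bound the other $g$ edges by $y$, and sum out the tree from its leaves using (3). This gives $Z\le p\,y^{v_{\rm r}-1+g}$. By (17),

$$y^{\ell-E}Z\le p\,y^{\ell-v_{\rm c}}\le n\,y^{\ell/2}. \tag{19}$$

Second, on $\Omega$ we have $P_e\le L^2\min(a_e,1)$. These upper bounds are independent with mean $L^2/n$, so

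$$\mathrm E[Z;\Omega]\le n^{1-g}L^{2\ell}. \tag{20}$$

Use (19) when $g\le\log^{3/2}n$, and (20) otherwise. The second range contributes at most $\exp(-c\log^{5/2}n)\le y^{\ell/2}$ to $\mathrm E[W;\Omega]$. In the first range, all counting factors together are at most $\exp(C\log^{3/2}n\,\log\log n)=e^{o(\ell)}$. Substituting in (16),

$$\mathrm E\big[\mathrm{spr}(\mathbf B)^{2\ell};\Omega\big]\le(\gamma^2\sqrt y)^\ell e^{o(\ell)}=(1-\varepsilon)^\ell e^{o(\ell)}\to0.$$

Markov's inequality completes the proof. ■

Propositions 4 and 5 give $\lambda_{\max}(\mathbf R)\le(1+\sqrt y)^2+\varepsilon^2/(1-\varepsilon)$ w.h.p. This is the upper half of (6).

### B. Lower Bound

Consider the random walk that moves from $k$ to $l$ with probability $P_{kl}/\mu_k$. Call a row *$(h,\varepsilon)$-diffuse* if, with probability at least $1-\varepsilon$, the first $h$ steps from it use only edges of mass at most $\varepsilon$. In the spirit of the Alon–Boppana bound, one such row is enough to reach the edge.

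*Proposition 6:* For every $\delta>0$ there are $h$ and $\varepsilon>0$, depending only on $\delta$ and $y_0$, with the following property. If $\mathbf P$ has an $(h,\varepsilon)$-diffuse row, then $\|\mathbf Y\|\ge1+\sqrt y-\delta$ with probability at least $1-\delta$ over the signs.

*Proof:* Let $o$ be the diffuse row. Write $\mathbf Y=\mathbf Y'+\mathbf Y''$, where $\mathbf Y'$ keeps the entries of mass at most $\varepsilon$. All terms in the walk expansion of $\mathrm E[(\mathbf Y'\mathbf Y'^T)^h]_{oo}$ are nonnegative. Retain only the walks that go once around a tree with $h$ edges.

Fix a rooted plane tree with $h$ edges and with $u$ nonroot vertices at even depth. Its contribution is $y^u$ times the probability that the random walk indexed by this tree, started at $o$, is injective and uses only edges of mass at most $\varepsilon$. Each edge violates the mass condition with probability at most $\varepsilon$. Each step reaches an earlier vertex through an edge of mass at most $\varepsilon$ with probability at most $h\varepsilon/y_0$. The required probability is thus at least $1-2h^2\varepsilon/y_0$, which exceeds $1/2$ for small $\varepsilon$.

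The sum of $y^u$ over these plane trees is the $h$th MP moment $m_h(y)$ [24, Ch. 3]. Hence $\mathrm E\|\mathbf Y'\|^{2h}\ge m_h(y)/2$. Choose $h$ so that $(m_h(y)/2)^{1/(2h)}\ge1+\sqrt y-\delta/3$ for all $y\in[y_0,1]$.

By Talagrand's inequality [25], a convex $\lambda$-Lipschitz function $F$ of independent signs satisfies $\|F-\mathrm EF\|_{L^q}\le C\lambda\sqrt q$. Both $\|\mathbf Y'\|$ and $\|\mathbf Y\|$ are convex and $\sqrt\varepsilon$-Lipschitz in the signs of $\mathbf Y'$. For small $\varepsilon$, it follows first that $\mathrm E\|\mathbf Y'\|\ge1+\sqrt y-2\delta/3$. It follows also that, given $\mathbf Y''$, the norm $\|\mathbf Y\|$ is within $\delta/3$ of its conditional mean with probability at least $1-\delta$. That mean is at least $\mathrm E\|\mathbf Y'\|$, because $\mathbf Y'$ is symmetrically distributed and $2\|\mathbf Y'\|\le\|\mathbf Y''+\mathbf Y'\|+\|\mathbf Y''-\mathbf Y'\|$. ■

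*Proposition 7:* For all fixed $h\ge1$ and $\varepsilon>0$, an $(h,\varepsilon)$-diffuse row exists w.h.p.

*Proof:* It suffices to show that every subsequence has a further subsequence on which the claim holds. By (7), we may therefore assume one of two cases.

*Case 1: $n\Pr(a_e\ge s)\to0$ for every $s>0$.* Apply Proposition 1 with $T$ empty and a small $\eta$. An edge of mass above $\varepsilon$ either meets one of $\eta n$ exceptional vertices or has $a_e\ge\varepsilon/K^2$. The expected number of edges of the second kind is $o(n)$. Hence, w.h.p., the edges of mass above $\varepsilon$ have total mass at most $2\eta n$.

Start the walk at a uniformly chosen row. Each step then crosses $e$ with probability $P_e/p$, so the walk uses an edge of mass above $\varepsilon$ with probability at most $2h\eta/y_0$. For small $\eta$, some row is diffuse.

*Case 2: $n\Pr(s\le a_e\le1/s)\ge s$ for a fixed $s\in(0,1)$.* Fix a large integer $d$. Consider the rooted tree whose leaves are all at depth $h$, whose vertices at depth $h-1$ have $d$ children, and whose other internal vertices have $d^2$ children. It has at most $d^{2h}$ vertices.

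Consider an embedding of this tree that sends the root to a row, and let $T$ be its vertex set. Call the embedding *present* if $a_e\in[s,1/s]$ on the tree edges, and $a_e<s$ on all other edges in the lines of $T$. Let $\mathcal N$ count the present embeddings.

Since $n\Pr(a_e\ge s)\le1/s$, the mean of $\mathcal N$ is of order $n$. Present trees are components of the graph $\{e:a_e\ge s\}$, so their vertex sets are equal or disjoint. For disjoint vertex sets, the probability that both embeddings are present is $1+O(1/n)$ times the product of the two probabilities. Thus $\mathrm{Var}\,\mathcal N=O(n)$, and $\mathcal N\ge\mathrm E\mathcal N/2$ w.h.p.

Condition on a given embedding being present. The entries remain independent, and those off the lines of $T$ keep their law. Put $\Lambda=d^{1/4}$. We claim that, with $b_k$ as in (12),

$$1/\Lambda\le b_k\le\Lambda\qquad\text{for all }k\in T, \tag{21}$$

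except with probability $\delta_d+o(1)$, where $\delta_d\to0$ as $d\to\infty$. The constants below do not depend on $d$.

For the lower bound, use (14). For $k\in T$ and $l\notin T$ on the opposite side, the conditional mean of $\min(a_{kl}/t,1)$ is at least $(t^{-\beta}-1/s)/n$. The proof of Proposition 3 therefore gives $\Pr(b_k<1/\Lambda)\le Ce^{-c\Lambda^\beta}$.

For the upper bound, (13) shows that w.h.p. $\rho_l\le\sqrt n$ for all $l\notin T$. It also shows that $\min(\rho_l,\sqrt n)$ has bounded moments of every order, given the lines of $T$. Minkowski's inequality yields

$$\mathrm E\Big(\sum_{l\notin T}a_{kl}\min(\rho_l,\sqrt n)\Big)^q\le C_q\,\mathrm E\Big(\sum_{l\notin T}a_{kl}\Big)^q\le C_q'.$$

The last step holds because the sum has independent terms in $[0,1]$ and mean at most two. Markov's inequality with $q=12h$ and a union bound over $T$ prove (21).

Assume (21), so that $\rho_k\le\Lambda$ on $T$. The finitely many values $a_e$ on nontree edges inside $T$ tend to zero in probability. Hence, w.h.p., for every $k\in T$ the sum $b_k^*$ of $a_{kl}\rho_l$ over all nontree edges at $k$ lies in $[1/\Lambda,2\Lambda]$. Put

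$$S_k=b_k^*+\sum_{l\text{ child of }k}a_{kl}\rho_l.$$

For a child $l$ of $k$ we have $\rho_lS_l=\mu_l-P_{kl}$. This is at most one for every child, and at least $y_0/2$ for all but $2/y_0$ children. At the leaves, $S_l\in[1/\Lambda,2\Lambda]$. Induction towards the root now gives

$$\frac{d}{C\Lambda}\le S_k\le Cd\Lambda\qquad\text{for every internal vertex }k,$$

where $C$ depends only on $h$, $s$ and $y_0$.

In particular, $\rho_k\le C\Lambda/d$ at internal vertices. Every tree edge therefore has mass at most $C\Lambda^2/d=Cd^{-1/2}$. The same bound holds for the total mass of the nontree edges at an internal vertex. For large $d$, the root is $(h,\varepsilon)$-diffuse.

The expected number of present embeddings whose root is not diffuse is thus at most $(\delta_d+o(1))\mathrm E\mathcal N$. If no diffuse row exists, all $\mathcal N$ embeddings are of this kind. By Markov's inequality, this has probability at most $2\delta_d+o(1)$. Finally, let $d\to\infty$. ■

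Propositions 6 and 7 give the lower half of (6), and Theorem 1 is proved.

## V. Examples

We give two analytic examples. The first shows that, for a tail index below two, both sets of scales are needed and the scaled matrix does not behave like a Gaussian one.

*Proposition 8:* In the setting of Theorem 1, let $\sigma_j=\nu_i=1$ and $y_0\le y\le1$, and let the tail of $\xi$ be regularly varying with index in $(0,2)$.

1. If only the rows, or only the columns, of $\mathbf X$ are scaled to unit length, the spectral norm tends to infinity in probability.
2. There is $c>0$ such that w.h.p. $p^{-1}\mathrm{Tr}\{\mathbf R^2\}\le1+y-c$.

The second MP moment is $1+y$, so the spectral distribution of $\mathbf R$ does not approach the MP law.

*Proof:* By Karamata's theorem, $n\Pr(a_e\ge1)$ has a positive limit. By (7), for a large constant $M$, each row has probability at least $c$ of containing an entry $a_e\ge1$ while having sum at most $M$. These events are independent across rows. Choose one such entry at random in each of these rows; its position is uniform. Throwing order $n$ balls into $n$ bins gives a diverging maximal load. After row normalization, some column therefore has diverging length. The argument for column normalization is the same.

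For the second claim, (3) gives

$$\frac1p\mathrm{Tr}\{\mathbf R^2\}=1+y-\frac1p\sum_eP_e^2+\frac1p\sum_{j\ne j',\,i\ne i'}Y_{ji}Y_{j'i}Y_{j'i'}Y_{ji'}.$$

Over the signs, the last term has mean zero and variance at most $4/p$. Case 2 of Proposition 7 applies. Its counting argument, used for a single edge, gives w.h.p. at least $c_1n$ disjoint edges with $a_e\ge s$, for some $c_1>0$. By Proposition 1 with $\eta=c_1/2$, at least $c_1n/2$ of them have $P_e\ge s/K^2$. Hence $\sum_eP_e^2\ge cn$. ■

The second example shows that symmetry alone does not exclude outliers.

*Proposition 9:* There is a symmetric, almost surely nonzero $\xi$ such that, for $p=n$ and every $x$,

$$\limsup_{n\to\infty}\Pr\big(\lambda_{\max}(\mathbf R)>x\big)>0.$$

*Proof:* Choose integers $n_1<n_2<\cdots$ and put $\pi_r=(\log n_r)/n_r$. Let them grow so fast that $\sum_r\pi_r\le1/2$ and $n_r^2\sum_{r'>r}\pi_{r'}\to0$. Define $M_0=1$ and $\log M_r=n_r^2\log(n_rM_{r-1})$. Let $\xi$ be symmetric, with $\xi^2=M_r$ with probability $\pi_r$ for $r\ge1$, and $\xi^2=1$ otherwise.

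Take $n=n_r$ and call an entry large if $\xi_{ji}^2=M_r$. W.h.p. no squared entry exceeds $M_r$. Fix an integer $k$. For sets $J$ of $k$ rows and $I$ of $k$ columns, consider the event that:

- the lines of $J\cup I$ contain no large entry;
- $\xi_{ji}=1$ on $J\times I$;
- the large entries contain a perfect matching of the remaining rows and columns.

A balanced random bipartite graph with $m$ vertices per side and edge probability $(\log m+o(1))/m$ has a perfect matching with probability tending to $e^{-2}$ [26]. Our event therefore has probability at least $(1-o(1))4^{-k^2}e^{-2}n^{-2k}$. The events are disjoint for different $(J,I)$, so their union has probability bounded away from zero.

On such an event, let $\mathbf Q$ be a permutation matrix that uses $n-k$ large entries. By (8) and the equality of the line sums,

$$\sum_e(P_e-Q_e)\log\xi_e^2=\sum_e(P_e-Q_e)\log P_e\ge-n\log n.$$

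If $u$ is the total mass of the large entries, this gives

$$u\log M_r+n\log M_{r-1}\ge(n-k)\log M_r-n\log n,$$

that is, $u\ge n-k-1/n$. The large entries lie in $J^c\times I^c$, whose mass is $n-2k+P(J,I)$. Hence $P(J,I)\ge k-1/n$. The block $J\times I$ of $\mathbf Y$ has rank one, so its squared norm equals its mass. Thus $\lambda_{\max}(\mathbf R)\ge k-1/n$, and $k$ was arbitrary. ■

## VI. Discussion

The diagonal Tyler estimator was derived for impulses shared by all coordinates of a sample. We have shown that it also removes the spurious large eigenvalues caused by independent impulses. For each fixed symmetric law in Feller's class with no atom at zero, the threshold $(1+\sqrt{p/n})^2+\varepsilon$ has a vanishing false alarm probability in the proportional regime. No threshold that stays below the edge by a fixed amount has this property. The threshold does not involve the tail index or the unknown scales.

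The result is asymptotic. With a tail index below two, our lower bound relies on very rare trees, and the largest eigenvalue may approach the edge slowly. We have not treated its fluctuations, the smallest eigenvalue, or detection power. It is also open whether an analogous law holds for the estimator of [2] with shrinkage towards a diagonal matrix. Its scales depend on the signs of the data, so the sign averaging in Proposition 5 does not apply.
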